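# Near-Optimal Dynamic $\mathcal H_\infty$ Control of Bounded Jacobian Discrete-Time Systems with Nondegenerate Noise via a Universal Interval Observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that feedback from a single interval observer can approach the best $\mathcal H_\infty$ level achievable by any causal controller. We consider known nonlinear discrete-time (DT) systems whose noise matrices have full row rank and whose state and output maps are bounded by a multiple of the norm of the state, as bounded Jacobian maps that vanish at the origin are. The observer frames a window of past inputs and outputs and, after a normalization, does not depend on the plant. We give a necessary and sufficient condition for a finite attenuation level. Whenever it holds, our controller is exponentially input-to-state stabilizing and loses at most $18\epsilon$ in the reciprocal of the normalized level, for every sufficiently small $\epsilon$. It stores one integer and a number of bits that is polynomial in $1/\epsilon$ and independent of the state dimension. For semialgebraic plants, the design reduces to a finite, although very large, computation. For rank-deficient noise matrices, the method approaches the best level that is robust to additional noise.

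## I. Introduction

A controller for a nonlinear plant usually has to act on noisy and incomplete measurements. When no statistical description of the noise is available, it is natural to ask for stability, guaranteed enclosures of the state, and the smallest worst-case amplification of the noise.

Interval observers supply such enclosures [1], [2] and have been used for stabilization in continuous and discrete time [3], [4]. For bounded Jacobian DT systems with nonlinear noisy outputs, Khajenejad proposed a static design [5] and then a dynamic one [6]. Theorem 1 of [6] starts from an observer gain that stabilizes the framer error regardless of the input, and obtains control gains and an attenuation level from a semidefinite program (SDP). Its conditions are only sufficient, and its level is minimal only within that SDP. Designs based on parameter-varying embeddings, contraction or Koopman liftings [7]–[9] also rest on sufficient conditions.

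Necessary and sufficient conditions were found by James and Baras [10], but their controller propagates an infinite-dimensional information state. Kjellqvist [11] obtained a finite-dimensional one when each measurement is compatible with a bounded number of states, and noted that this excludes real-valued sensor noise. Finite windows are nearly optimal in stochastic problems with a stable filter [12], and approximate information states have been developed for worst-case costs [13]. We know of no earlier result showing that a finite-dimensional controller approaches the optimal global, undiscounted $\mathcal H_\infty$ level for the plants considered here.

*Contributions.* Under a linear growth bound and full row rank of the noise matrices, we strengthen [6, Theorem 1] in three respects.

1. The design condition is necessary and sufficient, and no stabilizing observer gain is presupposed.
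2. The achieved level converges, at an explicit rate, to the infimum over *all* causal controllers. The closed loop is input-to-state stable (ISS) and has correct state framers.
3. For semialgebraic plants, the reciprocal of that infimum is computable to any accuracy, together with a finitely described controller.

The main step is Lemma 2, which makes an arbitrary controller satisfy an exponentially discounted gain bound at a small cost in performance. The price of these results is computational: the SDP is replaced by a very large safety game.

Several ingredients are borrowed. Feeding back a higher-dimensional interval observer follows [3], [6]. The zooming quantizer comes from [14], synthesis on windows of input-output symbols from [15], and the invariant-set iteration from [16]. The cost-to-come in Lemma 2 is, up to sign, a value of the information state of [10].

## II. Preliminaries

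*Notation.* The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. Vector inequalities are entrywise, and $[\underline z,\overline z]=\{z:\underline z\le z\le\overline z\}$ is an *interval*. If $W$ has full row rank, $W^\dagger=W^\top(WW^\top)^{-1}$. The symbols $\lfloor\cdot\rfloor_\Delta$ and $\lceil\cdot\rceil_\Delta$ denote entrywise rounding down and up to multiples of $\Delta$. For $\Delta=0$ they are applied only to the zero vector, which they preserve.

The next definition and proposition are needed only for computability.

**Definition 1 (Semialgebraic Mapping).** A mapping is semialgebraic if its graph is given by a finite Boolean combination of polynomial inequalities. We take the coefficients to be real algebraic numbers.

**Proposition 1 (Decision Procedures).**

(a) [17] A subset of $\mathbb R$ defined by a first-order formula in such inequalities is a finite union of points and intervals, which can be computed.

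(b) [18], [19] Consider a two-player game with finitely many control states and one nonnegative counter that can be incremented, decremented and tested for zero. The control state determines who moves. The set of configurations from which a given player can force a visit to a given set of control states is computable, and it is eventually periodic in the counter.

Part (b) is the one-letter case of the effective regularity of winning regions in pushdown reachability games.

## III. Problem Formulation

***System Assumptions.*** As in [6], the plant is
$$x_{k+1}=f(x_k)+Bu_k+Ww_k,\qquad y_k=g(x_k)+Du_k+Vv_k, \tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $y_k\in\mathbb R^l$ and noise $d_k=(w_k,v_k)$. All mappings and matrices are known.

**Assumption 1.** There are constants $c_f,c_g$ such that $\|f(x)\|\le c_f\|x\|$ and $\|g(x)\|\le c_g\|x\|$ on $\mathbb R^n$.

**Assumption 2.** The matrices $W$ and $V$ have full row rank.

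Assumption 1 holds if the Jacobians are bounded on $\mathbb R^n$ and $f(0)=0$, once $g(0)$ is subtracted from the output. Both assumptions then hold in the example of [6]. Corollary 1 treats general $W$ and $V$.

**Definition 2 (Attenuation Level).** A *causal controller* $K$ is any sequence of maps $u_k=K_k(y_0,\dots,y_{k-1})$. It has *level* $\mu>0$ if, for $x_0=0$, every noise sequence and every $T$,
$$\sum_{k=1}^{T}\|x_k\|^2\le\mu\sum_{k=0}^{T-1}\|d_k\|^2 .$$
The infimum of these levels over all causal controllers is $\mu_*$. If there is none, $\mu_*=\infty$ and $1/\mu_*=0$.

No regularity, internal stability or bound on memory is required of $K$, so the controllers of [5], [6] are included. The attenuation bound in [6] is printed pointwise in time, without an initial-state term. We use the energy form, which is the $\mathcal H_\infty$ criterion named in [6, Problem 1].

**Problem 1.** Decide for which levels a causal controller exists, up to a prescribed accuracy. Find a finite-dimensional controller with a level close to $\mu_*$ that makes the closed loop ISS and provides correct state framers.

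***Normalization.*** Subtract $Du_k$ from $y_k$ and change output coordinates so that $VV^\top=I$. Discard $\ker B$ and change input coordinates so that $W^\dagger B$ has orthonormal columns. These steps preserve the achievable levels. Put $h=(u,y)\in\mathbb R^p$, where $p=m+l$, and
$$G(\xi,\xi')=\begin{bmatrix}W^\dagger(\xi'-f(\xi))\\ g(\xi)\end{bmatrix},\qquad Eh=\begin{bmatrix}W^\dagger Bu\\ y\end{bmatrix},\qquad e(\xi,\xi',h)=\|G(\xi,\xi')-Eh\|^2 .$$
Then $e(\xi,\xi',h)$ is the least $\|d\|^2$ for which (1) moves from $\xi$ to $\xi'$ with data $h$.

Finally, replace $x$ by $cx$, where $c^2\ge\|W^\dagger\|^2(1+c_f^2)+c_g^2$. This multiplies every level by $c^2$ and gives
$$\|G(\xi,\xi')\|^2\le\|\xi\|^2+\|\xi'\|^2,\qquad \|Eh\|=\|h\|. \tag{2}$$
We use these units from now on. In particular,
$$e\le2(\|\xi\|^2+\|\xi'\|^2+\|h\|^2),\qquad \|h\|^2\le2(e+\|\xi\|^2+\|\xi'\|^2). \tag{3}$$

A *record* of $K$ is the sequence $h_k=(u_k,y_k)$ obtained by feeding $K$ arbitrary measurements, with $h_k=0$ for $k<0$. A *path* is any sequence $\xi_k\in\mathbb R^n$ with $\xi_k=0$ for $k\le0$. By Assumption 2, each pair of a record and a path is a closed-loop trajectory for some noise. Hence $K$ has level $1/a$ exactly when
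$$\sum_{j<T}\big[e(\xi_j,\xi_{j+1},h_j)-a\|\xi_{j+1}\|^2\big]\ge0 \tag{4}$$
for all records, paths and $T$.

Taking zero noise shows that such a controller satisfies $K_k(0,\dots,0)=0$. Taking $T=1$ and $y_0=0$ in (4), and using (2), gives $a\le1$. Thus $\mu_*\ge1$.

## IV. Proposed Control Design

**Definition 3 (Correct Framers).** Two sequences $\underline z_k,\overline z_k$ are correct framers of $z_k$ if $\underline z_k\le z_k\le\overline z_k$ for all $k\ge0$.

The design has three steps.

**(i) Framing the Recent Data.** We build an interval observer for a weighted window of inputs and outputs.

**(ii) Certifying Intervals.** We single out the intervals on which a dissipation inequality holds. Keeping the observer among them is, up to $O(\epsilon)$, equivalent to achieving a given level.

**(iii) Closing the Loop.** A static function of the observer state renders a set of certified intervals invariant.

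Throughout, $0<\epsilon\le1/20$ and
$$\lambda=1-\epsilon^3,\quad \theta=1-\tfrac14\epsilon^3,\quad N=\lceil20\epsilon^{-3}\ln(1/\epsilon)\rceil,\quad q=\lceil3N\sqrt p\,\epsilon^{-5}\rceil .$$
Since $\lambda/\theta^2\le1-\epsilon^3/2$, we have
$$\sum_{i\ge0}(\lambda/\theta^2)^i\le2\epsilon^{-3},\qquad(\lambda/\theta^2)^N\le\epsilon^{10}. \tag{5}$$

### A. Interval Framers

The window $\chi_k=(h_{k-1},\theta h_{k-2},\dots,\theta^{N-1}h_{k-N})$ obeys $\chi_{k+1}=A_c\chi_k+B_ch_k$. Here $A_c\ge0$ is $\theta$ times the block shift, and $B_c$ inserts the first block. Let $\mathcal R=\{0\}\cup\{\theta^i:i\in\mathbb Z\}$. The observer has state $s_k=(r_k,\underline\chi_k,\overline\chi_k)$, starts at $s_0=0$, and evolves by
$$\begin{aligned}
r_{k+1}&=\min\{r\in\mathcal R:\ r\ge\theta r_k,\ r\ge\|h_k\|\},\\
\overline\chi_{k+1}&=\lceil A_c\overline\chi_k+B_ch_k\rceil_{r_{k+1}/q},\\
\underline\chi_{k+1}&=\lfloor A_c\underline\chi_k+B_ch_k\rfloor_{r_{k+1}/q}.
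\end{aligned} \tag{6}$$
We abbreviate (6) as $s_{k+1}=F(s_k,u_k,y_k)$. Neither $f$ nor $g$ appears in $F$.

Let $\mathcal S$ be the set of triples $(r,\underline\chi,\overline\chi)$ with $r\in\mathcal R$, $\underline\chi\le\overline\chi$, and all entries of $\underline\chi,\overline\chi$ in $(r/q)\{-q,\dots,q\}$. A nonzero element of $\mathcal S$ is described by the integer exponent of $r$ and
$$2Np\lceil\log_2(2q+1)\rceil=O\big(p\,\epsilon^{-3}\log^2(p/\epsilon)\big)$$
further bits.

**Proposition 2.** The map $F$ preserves $\mathcal S$. For every data sequence, $\underline\chi_k,\overline\chi_k$ are correct framers of $\chi_k$, and each entry of $\overline\chi_k-\underline\chi_k$ is at most $2Nr_k/q$. Moreover,
$$\theta r_k\le r_{k+1},\qquad\|h_k\|\le r_{k+1},\qquad r_k\le\max_{j<k}\theta^{k-2-j}\|h_j\|. \tag{7}$$

*Proof.* The first two inequalities hold by definition. The third follows by induction from $r_{k+1}\le\max(\theta r_k,\|h_k\|/\theta)$.

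The entries rounded in (6) lie in $[-r_{k+1},r_{k+1}]$, whose endpoints are grid points. Together with $A_c\ge0$ and outward rounding, this gives invariance of $\mathcal S$ and correctness. Each rounding adds at most $2r_{k+1}/q$ to a width, so by induction the widths in block $i$ are at most $2ir_k/q$. ∎

### B. Closed-Loop System and Separation Principle

The plant enters the design only through the following test.

**Definition 4 (Certified Intervals).** For $a\in[0,1]$, let $\mathcal C_a$ be the set of $s=(r,\underline\chi,\overline\chi)\in\mathcal S$ such that
$$\sum_{i=1}^N\lambda^{i-1}\big[e(\zeta_i,\zeta_{i-1},\eta_i)-a\|\zeta_{i-1}\|^2\big]+2\lambda^N\|\zeta_N\|^2+\epsilon^5r^2\ge0 \tag{8}$$
for all $\zeta_0,\dots,\zeta_N\in\mathbb R^n$ and all $(\eta_1,\theta\eta_2,\dots,\theta^{N-1}\eta_N)\in[\underline\chi,\overline\chi]$.

We first show that certification guarantees performance and stability. Write
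$$\Omega_k(\omega)=\omega^k\|x_0\|^2+\sum_{j=0}^{k-1}\omega^{k-1-j}\|d_j\|^2 .$$

**Lemma 1 (Closed-Loop Bound).** Let $3\epsilon<a\le1$. Suppose a causal controller keeps $s_k\in\mathcal C_a$ for all $k$ and all measurement sequences. Then, for every $x_0$, every noise sequence, every $\omega\in[\theta,1]$ and every $k$,
$$(a-3\epsilon)\sum_{j=0}^k\omega^{k-j}\|x_j\|^2\le\Omega_k(\omega).$$

*Proof.* Set $x_j=0$ for $j<0$. Put $X_j=\|x_j\|^2$ and $Z_j=e(x_{j-1},x_j,h_{j-1})$. Then $Z_j=0$ for $j<0$, $Z_0\le X_0$, and $Z_j\le\|d_{j-1}\|^2$ for $j\ge1$.

By Proposition 2, (8) applies at time $t$ with $\zeta_i=x_{t-i}$ and $\eta_i=h_{t-i}$:
$$\sum_{i=0}^{N-1}\lambda^i(aX_{t-i}-Z_{t-i})\le2\lambda^NX_{t-N}+\epsilon^5r_t^2 .$$
Multiply by $\omega^{-t}$ and sum over $0\le t\le T$. With $\beta_t=\sum_{i=0}^{\min(t,N-1)}(\lambda/\omega)^i\ge1$, and using $(\lambda/\omega)^N\le\epsilon^{10}$, we obtain
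$$\sum_{j=0}^T\omega^{-j}\beta_{T-j}(aX_j-Z_j)\le2\epsilon^{10}\sum_{j=0}^T\omega^{-j}X_j+\epsilon^5\sum_{t=0}^T\omega^{-t}r_t^2 . \tag{9}$$

By (7), $r_t^2\le\theta^{-2}\sum_{j=1}^t\theta^{2(t-j)}\|h_{j-1}\|^2$. Since $\theta^2/\omega\le\theta$, summation and (3) give
$$\sum_{t=0}^T\omega^{-t}r_t^2\le\frac{4}{\theta^2\epsilon^3}\sum_{j=1}^T\omega^{-j}\|h_{j-1}\|^2\le\frac5{\epsilon^3}\sum_{j=0}^T\omega^{-j}(2Z_j+5X_j).$$
The right side of (9) is therefore at most $\sum_{j=0}^T\omega^{-j}(\epsilon Z_j+2\epsilon X_j)$. As $\beta_{T-j}\ge1$,
$$\sum_{j=0}^T\omega^{-j}\beta_{T-j}\big[(a-2\epsilon)X_j-(1+\epsilon)Z_j\big]\le0 .$$

Fix $k$ and replace $d_j$ by zero for $j\ge k$. This leaves $x_0,\dots,x_k$ unchanged and makes $Z_j=0$ for $j>k$. Take $T=k+N-1$, so that $\beta_{T-j}=\beta_{N-1}$ for all $j\le k$. Drop the nonnegative terms with $j>k$ and multiply by $\omega^k/\beta_{N-1}$. The claim follows from $(a-2\epsilon)/(1+\epsilon)\ge a-3\epsilon$. ∎

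The converse is harder. A controller satisfying (4) may accumulate a large surplus in that inequality and spend it much later, so it need not behave well on any particular window. We remove this behavior by restarting the controller whenever a restart improves the surplus it can guarantee.

**Lemma 2 (Forgetting).** Suppose $K$ has level $1/a$, where $a\ge14\epsilon$. Then there is a causal controller $K'$ such that, for all its records, all paths and all $T$,
$$\sum_{j<T}\lambda^{T-1-j}\big[e(\xi_j,\xi_{j+1},h_j)-(a-13\epsilon)\|\xi_{j+1}\|^2\big]\ge0 . \tag{10}$$

*Proof.* Let $b=a-6\epsilon$ and $\sigma=1-\epsilon$. For data $h$ and a path $\xi$, write $X_j=\|\xi_j\|^2$ and $e_j=e(\xi_j,\xi_{j+1},h_j)$. Define
$$J_k(\xi)=\sum_{j<k}(e_j-bX_{j+1}),\qquad P_k=\inf\{J_k(\xi):\xi\text{ is a path with }\xi_k=0\},$$
$$R_k=\sum_{j<k}\sigma^{k-1-j}\|h_j\|^2,\qquad\psi_k=P_k-R_k/\epsilon .$$
The quantity $\psi_k\in[-\infty,\infty)$ depends only on $h_0,\dots,h_{k-1}$, and $\psi_0=0$. Let $\tau(k)$ be the largest maximizer of $\psi_j$ over $0\le j\le k$. The controller $K'$ applies
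$$u_k=K_k(0,\dots,0,y_{\tau(k)},\dots,y_{k-1}).$$
That is, it runs $K$ as though all measurements before $\tau(k)$ had been zero. Fix a record $h$ of $K'$ and $T\ge1$.

*Step 1: every path satisfies*
$$J_T(\xi)\ge\max_{0\le j<T}\psi_j . \tag{11}$$

Let $k=\tau(T-1)$. Then $\tau(j)=k$ for $k\le j<T$. Since $K$ maps zero measurements to zero inputs, $\tilde h=(0,\dots,0,h_k,\dots,h_{T-1})$ is a record of $K$ up to time $T-1$.

Fix an integer $t<k$, possibly negative, and cut $\xi$ between times $t$ and $t+1$. The path that equals $\xi$ up to time $t$ and vanishes afterwards is admissible in $P_k$. By (3),
$$P_k\le J_t(\xi)+2X_t+2\|h_t\|^2+\sum_{t<j<k}\|h_j\|^2 . \tag{12}$$

Next apply (4) to $\tilde h$ and to the path that vanishes up to time $t$ and equals $\xi$ afterwards. Its residual is zero for $j<t$, at most $X_{t+1}\le X_{t+1}+e_t$ for $j=t$, and equal to $e_j$ for $j\ge k$. For $t<j<k$, with $G_j=G(\xi_j,\xi_{j+1})$, it is
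$$\|G_j\|^2=e_j+2G_j^\top Eh_j-\|h_j\|^2\le e_j+\epsilon(X_j+X_{j+1})+(\epsilon^{-1}-1)\|h_j\|^2 .$$
Since $a-b=6\epsilon$, it follows that
$$0\le J_T(\xi)-J_t(\xi)+X_{t+1}-4\epsilon\sum_{t<j\le k}X_j+(\epsilon^{-1}-1)\sum_{t<j<k}\|h_j\|^2 . \tag{13}$$
Adding (12) and (13) gives
$$P_k\le J_T(\xi)+2X_t+X_{t+1}-4\epsilon\sum_{t<j\le k}X_j+\epsilon^{-1}\sum_{t\le j<k}\|h_j\|^2 .$$

Average over all integers $t<k$ with the probability weights $\epsilon\sigma^{k-1-t}$. The total weight of $\{t\le j\}$ is $\sigma^{k-1-j}$, so the last term averages to $R_k/\epsilon$. For $j\le k$, the three terms that involve $X$ explicitly give $X_j$ a coefficient of at most
$$\epsilon\sigma^{k-j}(2/\sigma+1-4)\le0.$$
Hence $J_T(\xi)\ge\psi_k$, which is (11). Since $T$ was arbitrary, (11) also shows that every $P_j$ is nonnegative, and thus finite.

*Step 2: every path and every integer $t<T$ satisfy*
$$J_T(\xi)-J_t(\xi)\ge-R_t/\epsilon-2X_{t+1}-2\|h_t\|^2 . \tag{14}$$

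For $t<0$, this follows from $J_T(\xi)\ge\psi_0=0$. For $t\ge0$, take any path $\xi'$ with $\xi'_t=0$ and continue it by $\xi_{t+1},\xi_{t+2},\dots$. Applying (11) and (3) to the resulting path gives
$$P_t-R_t/\epsilon\le J_t(\xi')+2X_{t+1}+2\|h_t\|^2+J_T(\xi)-J_t(\xi).$$
Take the infimum over $\xi'$ and cancel $P_t$.

*Step 3: discounting.* Write $\langle z_j\rangle=\sum_{j<T}\lambda^{T-1-j}z_j$. Put $\mathsf X=\langle X_{j+1}\rangle$ and $\mathsf H=\langle\|h_j\|^2\rangle$. Exchanging sums gives $\langle R_j\rangle\le\mathsf H/(\lambda-\sigma)$, where $\lambda-\sigma=\epsilon(1-\epsilon^2)$.

Average (14) over $t<T$ with the probability weights $\epsilon^3\lambda^{T-1-t}$:
$$\langle e_j\rangle-b\,\mathsf X\ge-\Big(\frac{\epsilon}{1-\epsilon^2}+2\epsilon^3\Big)\mathsf H-2\epsilon^3\mathsf X\ge-1.01\,\epsilon\,\mathsf H-0.01\,\epsilon\,\mathsf X .$$
If $\langle e_j\rangle\ge\mathsf X$, then (10) holds because $a\le1$. Otherwise (3) gives $\mathsf H\le(4+2/\lambda)\mathsf X\le6.01\,\mathsf X$. Then $\langle e_j\rangle\ge(b-7\epsilon)\mathsf X$, which is (10). ∎

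We can now show that the plant-independent observer (6) retains nearly everything that a controller needs.

**Lemma 3 (Separation Principle).** Suppose some causal controller has level $1/a$, where $a\ge14\epsilon$. Then some causal controller keeps $s_k\in\mathcal C_{a-14\epsilon}$ for all $k$ and all measurement sequences, using inputs $u_k\in\mathcal U(s_k)$ from the finite sets
$$\mathcal U(s)=\{u\in(r/q)\mathbb Z^m:\ \|u\|\le3\epsilon^{-2}r\}.$$

*Proof.* Let $h^\circ_k=(u^\circ_k,y_k)$ be a record of the controller $K'$ of Lemma 2. Replacing $y_k$ by zero does not affect $u_k^\circ$. After this replacement, apply (10) with $T=k+1$, $\xi_{k+1}=Bu_k^\circ$ and $\xi_j=0$ for $j\le k$. The last residual vanishes, and $\|u\|=\|G(0,Bu)\|\le\|Bu\|$. Therefore
$$\epsilon\|u^\circ_k\|^2\le\sum_{i\ge1}\lambda^i\|h^\circ_{k-i}\|^2 . \tag{15}$$

In particular, $K'$ returns zero for as long as it receives zero. Feed it $N+1$ zero measurements before time $0$ and shift the time index. We still have $h_j^\circ=0$ for $j<0$, and (10) now holds for every sequence $\xi$ that vanishes at times $j\le-N-1$.

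Apply the input $u_k$ obtained by rounding each entry of $u^\circ_k$ toward zero to a multiple of $r_k/q$. Drive (6) by $h_k=(u_k,y_k)$, and continue to feed $y_k$ to $K'$. If $r_k=0$, all earlier measurements vanish, so $u_k^\circ=u_k=0$. In all cases, (7) gives $\|h_k-h^\circ_k\|\le2\sqrt p\,r_{k+1}/q$ and $\|h_k^\circ\|\le2r_{k+1}$. Hence, for $i\ge1$,
$$\theta^{i-1}\|h^\circ_{k-i}\|\le2r_k,\qquad\theta^{i-1}\|h_{k-i}-h^\circ_{k-i}\|\le2\sqrt p\,r_k/q . \tag{16}$$
By (5), (15) and (16), $\|u_k\|^2\le\|u_k^\circ\|^2\le8\epsilon^{-4}r_k^2$. Thus $u_k\in\mathcal U(s_k)$.

To verify (8) at $s_k$, fix admissible $\zeta_i$ and $\eta_i$. Apply (10) with $T=k$ to the sequence that has $\xi_{k-i}=\zeta_i$ for $0\le i\le N$ and vanishes earlier. By (3), (5) and (16), the weighted residuals with $i>N$ total at most
$$2\lambda^N\|\zeta_N\|^2+2\sum_{i>N}\lambda^{i-1}\|h^\circ_{k-i}\|^2\le2\lambda^N\|\zeta_N\|^2+16\epsilon^7r_k^2 .$$
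Consequently,
$$\sum_{i=1}^N\lambda^{i-1}\big[e(\zeta_i,\zeta_{i-1},h^\circ_{k-i})-(a-13\epsilon)\|\zeta_{i-1}\|^2\big]\ge-2\lambda^N\|\zeta_N\|^2-16\epsilon^7r_k^2 . \tag{17}$$

Proposition 2 and (16) give
$$\theta^{i-1}\|\eta_i-h^\circ_{k-i}\|\le(2N+2)\sqrt p\,r_k/q\le\epsilon^5r_k .$$
By Young's inequality,
$$e(\zeta_i,\zeta_{i-1},\eta_i)\ge(1-\epsilon)\,e(\zeta_i,\zeta_{i-1},h^\circ_{k-i})-\epsilon^{-1}\|\eta_i-h^\circ_{k-i}\|^2 .$$
By (5), the subtracted terms, weighted by $\lambda^{i-1}$, sum to at most $2\epsilon^6r_k^2$. Multiply (17) by $1-\epsilon$ and substitute. Since $(1-\epsilon)(a-13\epsilon)\ge a-14\epsilon$ and $2\epsilon^6+16\epsilon^7\le\epsilon^5$, we obtain (8) with parameter $a-14\epsilon$. ∎

**Remark 1.** The controllers in Lemmas 2 and 3 may have unbounded memory. They serve only to prove feasibility of the program below and are never implemented.

### C. Control Design

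It remains to select an invariant set of certified intervals.

**Theorem 1.** Let Assumptions 1 and 2 hold, with the normalization (2), and let $0<\epsilon\le1/20$. Let $(a_\epsilon,\mathcal I,\kappa)$ solve
$$\begin{aligned}
\max_{a,\ \mathcal I,\ \kappa}\quad&a\\
\text{s.t.}\quad&a\in\epsilon\mathbb Z\cap[0,1],\qquad0\in\mathcal I\subseteq\mathcal C_a,\\
&\kappa(s)\in\mathcal U(s),\quad F(s,\kappa(s),y)\in\mathcal I\qquad\forall s\in\mathcal I,\ \forall y\in\mathbb R^l .
\end{aligned} \tag{18}$$

**(a) Exactness.** A solution exists, and
$$1/\mu_*-15\epsilon\le a_\epsilon\le1/\mu_*+3\epsilon . \tag{19}$$
In particular, $\mu_*<\infty$ if and only if $a_\epsilon>3\epsilon$ for some $\epsilon$.

**(b) Stability and attenuation.** Suppose $a_\epsilon>3\epsilon$ and put $\mu_\epsilon=1/(a_\epsilon-3\epsilon)$. Apply the controller (6) with $s_0=0$ and $u_k=\kappa(s_k)$. For all $x_0$, all noise sequences, all $\omega\in[\theta,1]$ and all $k$,
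$$\sum_{j=0}^k\omega^{k-j}\|x_j\|^2\le\mu_\epsilon\Omega_k(\omega),\qquad r_k^2\le5\mu_\epsilon\Omega_k(\theta). \tag{20}$$
Thus the controller has level $\mu_\epsilon$, and $x_k,s_k,u_k$ satisfy exponential ISS bounds in terms of $x_0$ and $d$.

**(c) Optimality.** If $18\epsilon\mu_*<1$, then $a_\epsilon>3\epsilon$ and
$$\mu_*\le\mu_\epsilon\le\frac{\mu_*}{1-18\epsilon\mu_*}. \tag{21}$$

**(d) State framers.** In the setting of (b), suppose that $x_0\in[\underline x_0,\overline x_0]$ and that all $d_k$ lie in a known interval. Let $\hat x$ and $\hat d$ be the largest norms on these two intervals, and put
$$\varrho_k=\sqrt{\mu_\epsilon(\theta^k\hat x^2+4\epsilon^{-3}\hat d^2)} .$$
Let $\mathcal F_k$ be any interval containing all successors of $[\underline x_k,\overline x_k]$ that are compatible with $u_k$, $y_k$ and the noise bounds. Then
$$[\underline x_{k+1},\overline x_{k+1}]=\mathcal F_k\cap[-\varrho_{k+1},\varrho_{k+1}]^n$$
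defines correct framers of $x_k$, whose entries are at most $\varrho_k$ in absolute value.

*Proof.* (a) Since $\mathcal C_0=\mathcal S$, the choice $a=0$, $\mathcal I=\mathcal S$, $\kappa=0$ is feasible. There are finitely many values of $a$, so the maximum is attained.

The law $u_k=\kappa(s_k)$ keeps $s_k\in\mathcal C_{a_\epsilon}$ for all measurements. If $a_\epsilon>3\epsilon$, Lemma 1 with $x_0=0$ and $\omega=1$ gives the upper bound in (19). Otherwise that bound is trivial.

For the lower bound, we may assume $1/\mu_*>15\epsilon$. Choose a multiple $a$ of $\epsilon$ in $[1/\mu_*-15\epsilon,\ 1/\mu_*-14\epsilon)$. Some causal controller has level $1/(a+14\epsilon)$, so Lemma 3 supplies a controller that keeps $s_k\in\mathcal C_a$.

Let $\mathcal I$ be the set of observer states that this controller visits, over all times and all measurement sequences. For each $s\in\mathcal I$, select one history leading to $s$, and let $\kappa(s)$ be the input applied after that history. Appending any measurement $y$ to the history leads to $F(s,\kappa(s),y)$, which therefore lies in $\mathcal I$. Hence $a$ is feasible. This proves (19), from which the stated equivalence follows.

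(b) The first inequality in (20) is Lemma 1. By (7), (3) and that inequality with $\omega=\theta$,
$$r_k^2\le2\theta^{-2}\max_{0\le j<k}\theta^{k-1-j}\big(\|d_j\|^2+\|x_j\|^2+\|x_{j+1}\|^2\big)\le2\theta^{-2}(1+\mu_\epsilon/\theta)\,\Omega_k(\theta)$$
for $k\ge1$. Since $\mu_\epsilon\ge1$ and $r_0=0$, the second inequality follows.

The entries of $\underline\chi_k,\overline\chi_k$ are bounded by $r_k$, and $\|u_k\|\le3\epsilon^{-2}r_k$. The ISS bounds now follow from
$$\Omega_k(\theta)\le\theta^k\|x_0\|^2+4\epsilon^{-3}\sup_j\|d_j\|^2 .$$

(c) By (19), $1/\mu_*-18\epsilon\le a_\epsilon-3\epsilon\le1/\mu_*$.

(d) Part (b) gives $\|x_k\|\le\varrho_k$, and $\hat x\le\varrho_0$. Induction on $k$ gives correctness and the bound. ∎

**Remark 2.** For bounded Jacobian plants, $\mathcal F_k$ can be one step of the framer of [6] with any gain $L$, stabilizing or not. If the initial and noise intervals contain the origin, then $\hat x$ and $\hat d$ are at most the norms of their widths. The closed-loop framer error is then ISS in the sense of [6, Definition 5]. Optimality in (21) concerns the level, and is not claimed for the widths.

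To treat general noise matrices, add signals $w'_k$ and $v'_k$ to the two equations of (1), and put $d'_k=(w'_k,v'_k)$. Let $\mu_{\rm rob}$ be the infimum of those $\mu$ for which some causal controller and some finite $M>0$ ensure
$$\sum_{k=1}^T\|x_k\|^2\le\sum_{k=0}^{T-1}\big(\mu\|d_k\|^2+M\|d_k'\|^2\big)$$
for $x_0=0$ and all $d,d',T$. This is the best level that tolerates additional noise.

**Corollary 1.** Under Assumption 1 alone, every level $\mu>\mu_{\rm rob}$ is achieved by a controller of the form (6), $u_k=\kappa(s_k)$, in suitable input and output coordinates. The closed loop is exponentially ISS and has state framers as in Theorem 1(d).

*Proof.* Choose $\mu'\in(\mu_{\rm rob},\mu)$ and a corresponding $M$, and put $t=\sqrt{\mu'/M}$. The plant with noise matrices $[W\ \ tI]$ and $[V\ \ tI]$ satisfies Assumption 2 and admits level $\mu'$. Apply Theorem 1 to it with $\epsilon$ small enough. Then undo the normalization and set the additional noise to zero. ∎

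The largest invariant set in (18) is the intersection of the sets
$$\mathcal I_0=\mathcal C_a,\qquad\mathcal I_{j+1}=\{s\in\mathcal I_j:\ \exists u\in\mathcal U(s)\ \ \forall y,\ F(s,u,y)\in\mathcal I_j\}.$$
This intersection is invariant because each $\mathcal U(s)$ is finite. The iteration need not terminate, since $\mathcal S$ is infinite. For semialgebraic plants, its limit can nevertheless be computed.

**Theorem 2.** In the setting of Theorem 1, let $f,g$ be semialgebraic, let the matrices have algebraic entries, and let $\epsilon$ be rational. Then (18) can be solved by a terminating algorithm, which returns a finite description of $\kappa$. In particular, $1/\mu_*$ is computable to any prescribed accuracy.

*Proof.* Fix one of the finitely many values of $a$. Describe a nonzero $s\in\mathcal S$ by its exponent $i$, where $r=\theta^{-i}$, and its mantissa $\nu=(q/r)(\underline\chi,\overline\chi)$. Both $\nu$ and the normalized input $qu/r$ range over fixed finite sets.

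For fixed $\nu$, condition (8) is a first-order formula in the real variable $r>0$. By Proposition 1(a), it can be decided for each $i$. We can also compute $i_0\ge1$ such that, for every $\nu$, its truth value is constant on $i\ge i_0$ and constant on $i\le-i_0$.

The update satisfies $F(\theta s,\theta u,\theta y)=\theta F(s,u,y)$, so it suffices to describe transitions from $r=1$. Fix $\nu$, $u$ and a candidate new mantissa $\nu'$. The exponent can change by $j$, with new mantissa $\nu'$, exactly when $t=\theta^{-j}$ has the following property: for some $y$,
$$\theta t<\max(\theta,\|(u,y)\|)\le t,$$
and rounding in (6) with step $t/q$ produces $\nu'$.

This is a first-order condition on $t$. The possible changes $j\ge-1$ therefore form a computable finite set, possibly joined with a half-line. From $s=0$, the only input is zero. The successors are then $0$ and all pairs $(i,\nu')$ with $i\in\mathbb Z$ and $\nu'$ in a computable finite set.

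Now construct a game as in Proposition 1(b). The control state holds the mantissa, the normalized input once it is chosen, the sign of $i$, and $\min(|i|,i_0)$. The counter holds the remainder of $|i|$. The controller selects the input. The opponent selects a successor and carries out the change of exponent in unit steps through auxiliary control states, with loops for the unbounded choices. Its target is the set of control states that represent $\mathcal S\setminus\mathcal C_a$. Remaining in a loop forever does not reach the target.

The states of $\mathcal S$ from which the opponent cannot force a visit to the target form the largest invariant subset of $\mathcal C_a$. Proposition 1(b) computes this set, as well as the inputs that keep the state in it. We can therefore decide whether it contains $0$. Selecting the first such input in a fixed order makes $\kappa(s)/r$ eventually periodic in $i$, in both directions, for each $\nu$. This is the finite description of $\kappa$. The last assertion follows from (19). ∎

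## V. Illustrative Example

The following plant is a differentiable, noisy variant of the magnitude-measurement problem in [11]:
$$x_{k+1}=2x_k+u_k+w_k,\qquad y_k=\frac1{1+x_k^2}\begin{bmatrix}x_k\\|x_k|^3\end{bmatrix}+v_k .$$
Its mappings are semialgebraic and continuously differentiable, with $-1/8\le g_1'\le1$ and $|g_2'|\le9/8$. Assumptions 1 and 2 hold. For the framers, take $x_0\in[-6,6]$, $w_k\in[-0.1,0.1]$ and $v_k\in[-0.2,0.2]^2$.

*The design of [6] does not apply.* With $u=w=0$, the trajectories $x_k=\pm6\cdot2^k$ satisfy $|g_1(x_k)|\le6/37<0.2$. Both can therefore produce the measurements $y_k=(0,g_2(6\cdot2^k))$. On these data, every correct framer has width at least $12\cdot2^k$. Hence no observer gain makes the framer error ISS regardless of the input, which is the starting point of [6, Theorem 1].

*The optimal level is finite.* Since $|g_1(x)|+g_2(x)=|x|$, the signal $z_k=|y_{k,1}|+y_{k,2}$ equals $|x_k|+\delta_k$, where $|\delta_k|\le\sqrt2\|v_k\|$. Repeat the following law with period four:
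$$u_0=0,\qquad u_1=4z_0,\qquad u_2=0,\qquad u_3=-4z_2 .$$
Then $x_2=4(x_0+|x_0|)+\rho$, where $\rho=4\delta_0+2w_0+w_1$. Thus $x_2\ge-|\rho|$ and $\big|x_2-|x_2|\big|\le2|\rho|$. It follows that
$$|x_4|\le8|\rho|+4|\delta_2|+2|w_2|+|w_3| ,$$
whatever the value of $x_0$. From a zero initial state, each $|x_k|$ is therefore at most a constant times the sum of the preceding seven noise norms. Hence $\mu_*<\infty$.

Theorems 1 and 2 now provide a computable ISS controller, with correct framers, whose level is arbitrarily close to $\mu_*$. This comparison is analytical, and we have not solved (18) numerically.

## VI. Conclusion and Future Work

For DT plants with linearly bounded mappings and full-row-rank noise matrices, static feedback from one plant-independent interval observer approaches the optimal $\mathcal H_\infty$ level over all causal controllers, whenever that level is finite. The design condition is necessary and sufficient, and the closed loop is exponentially ISS. For semialgebraic plants, the design is a finite computation.

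The feedback is quantized and generally discontinuous, its table has size exponential in $Np$ at each scale, and its guaranteed decay rate slows as $\epsilon$ decreases. We do not know whether the exponent three in the window length is sharp. Convex inner approximations of (18) and the corresponding question for peak-to-peak gains are left for future work.
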